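# Optimal Coresets for Deletion-Robust k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust coreset for $k$-center clustering is a subset of an $n$-point metric space that still contains $k$ good centers after an adversary removes any $z$ points. Li, Wang, and Mathioudakis (CIKM 2024) obtained factor 4 with $O(kz)$ points in $O(nk)$ time, and asked whether the factor and the size can be improved. We settle both questions. A deterministic $O(nkz)$-time algorithm achieves factor 2 with at most $k(z+1)$ points, even against the optimum of the surviving data. In the worst case, neither the factor nor the size can be reduced.

We also study the cost of building the coreset. For $n\ge 4k(z+1)$, a deterministic algorithm that keeps at most $n/4$ points needs $\Omega(nz)$ distance evaluations to beat factor 4 if $k\ge 2+\log_2 n$, and to beat factor 3 if $k\ge4$ and $n\ge 9z^2$. Randomization removes this dependence on $z$. With high probability, a polynomial-time algorithm builds a factor-2 coreset of size $O(kz)$ from $O(nk^2\log^2 n)$ distance evaluations.

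**CCS Concepts:** Theory of computation → Approximation algorithms analysis; Facility location and clustering.

**Keywords:** k-center clustering, deletion robustness, coreset, query complexity

## 1 Introduction

Given a set $X$ of $n$ points in a metric space, the $k$-center problem asks for $k$ points of $X$ that minimize the largest distance from a point to its nearest center. The farthest-first algorithm of Gonzalez [8], known as GMM, gives a 2-approximation in $O(nk)$ time.

We study the problem when up to $z$ points may later be withdrawn, for example by their owners or through failures. The computation has two phases. The first phase reads $X$ and keeps a small *coreset* $C\subseteq X$. An adversary, who may inspect $C$, then deletes a set $D$ of $z$ points. The second phase must pick centers for all of $X\setminus D$ using only $C\setminus D$. We measure the approximation factor, the size of $C$, and the cost of the first phase.

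**Related Work.** Li, Wang, and Mathioudakis [11] introduced this model for $k$-center. They run GMM once and keep $z$ substitutes for each center. This takes $O(nk)$ time and gives at most $k(z+1)$ points, with factor 4 relative to the optimum *before* deletion. They ask whether the factor can be brought closer to 2 and the size closer to $k+z$. We know of no later improvement in this model.

Several nearby models ask for different guarantees. Fault-tolerant $k$-center [9] requires several nearby centers for each point within one fixed solution. In $k$-center with outliers [5], the algorithm chooses which points to ignore. Fault-tolerant coresets [14] recover from corrupted entries of a weighted summary for sum objectives such as $k$-means.

Building a robust summary from disjoint layers is a known idea. It appears in shape fitting [1] and in deletion-robust submodular maximization [13]. Repeated independent sets are used in [9], and repeated GMM with removal is used for diversity maximization in [12]. Our contribution to this scheme is a recovery procedure that loses nothing beyond the factor 2 of GMM. Our randomized algorithm uses the weight-doubling method of Clarkson [6] and Brönnimann and Goodrich [4], together with landmark distance estimates as in [10]. Adversaries that fix a metric in response to queries were used for $k$-center lower bounds in [3].

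**Our Contributions.** Let $\mathtt{OPT}$ be the optimal cost of $X$. Let $\mathtt{OPT}_D\le\mathtt{OPT}$ be the optimal cost of serving only the surviving points.

| Algorithm | Cost after deletion | Coreset size | Distance evaluations in Phase 1 |
|---|---|---|---|
| Li et al. [11] | $4\cdot\mathtt{OPT}$ | $k(z+1)$ | $O(nk)$ |
| Theorem 3.1 (deterministic) | $2\cdot\mathtt{OPT}_D$ | $k(z+1)$ | $O(nkz)$ |
| Theorem 5.1 (with probability $\ge1-1/n$) | $2\cdot\mathtt{OPT}_D$ | $3(k+1)(z+1)$ | $O(nk^2\log^2 n)$ |

Section 3 halves the factor of [11] and strengthens the benchmark without increasing the size bound. Section 4 shows that the factor 2 and the size $k(z+1)$ are both optimal. In particular, size $O(k+z)$ is unattainable.

Our deterministic construction is slower than that of [11]. Some slowdown is necessary: in the parameter ranges of Theorem 4.3, a deterministic algorithm needs $\Omega(nz)$ distance evaluations to beat factor 4 or 3, respectively. Section 5 circumvents this bound by randomization. That algorithm saves distance evaluations, but its total running time is larger than that of the deterministic one. All our results are theoretical.

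## 2 Preliminaries

Let $(X,d)$ be a metric space on $n$ points, let $k,z\ge1$, and assume $n>k+z$. Distances are given by an oracle, and each evaluation takes constant time. Write $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$, and $c(S,Y)=\max_{y\in Y}d(y,S)$. For $D\subseteq X$, define

$$\mathtt{OPT}_D=\min_{O\subseteq X,\ |O|\le k}c(O,X\setminus D),\qquad \mathtt{OPT}=\mathtt{OPT}_\emptyset .$$

The centers $O$ may include deleted points. Hence $\mathtt{OPT}_D$ is at most $\mathtt{OPT}$, and also at most the optimal cost of clustering $X\setminus D$ from scratch. We call the points of $X\setminus D$ *survivors*.

**Definition 2.1.** A set $C\subseteq X$ is an *$(\alpha,z)$-robust coreset* [11] if, for every $D\subseteq X$ with $|D|=z$, some $S\subseteq C\setminus D$ with $|S|\le k$ satisfies $c(S,X\setminus D)\le\alpha\cdot\mathtt{OPT}$. It is *strongly $(\alpha,z)$-robust* if this holds with $\mathtt{OPT}_D$ in place of $\mathtt{OPT}$.

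Our upper bounds are for the strong notion and also hold when $|D|<z$. Our lower bounds apply already to the weak notion.

The two notions differ. Take $k=2$, $z=1$, and the points $0,\eta,1,1+\eta,10$ on a line, with $\eta>0$ small. The algorithm of [11] may return $\{0,\eta,10\}$. After the deletion of $10$, the best remaining solution costs $1$, while $\mathtt{OPT}_D=\eta$.

We use GMM with an arbitrary symmetric function $g\ge d$, not necessarily a metric. For $V\subseteq X$ and $m\le|V|$, the procedure $\mathrm{GMM}_g(V,m)$ picks any $p_1\in V$. For $i=2,\dots,m$, it picks $p_i\in V\setminus P_{i-1}$ maximizing $g(p_i,P_{i-1})$, where $P_i=\{p_1,\dots,p_i\}$. Its *radii* are $\delta_1=\infty$ and $\delta_i=g(p_i,P_{i-1})$. The greedy choice gives

$$\delta_1\ge\dots\ge\delta_m,\qquad g(p_a,p_i)\ge\delta_i\ \ (a<i),\qquad d(x,P_i)\le\delta_{i+1}\ \ (x\in V,\ i<m). \tag{1}$$

For a nonempty $P\subseteq Y$ with $|P|\le k\le|Y|$, the procedure $\mathrm{Extend}(P,Y)$ starts from $P$. It repeatedly adds a point of $Y$ that is farthest from the current set under $d$, until the set has $k$ points. This takes $O(k|Y|)$ time.

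Whenever $D$ is fixed, we write $r=\mathtt{OPT}_D$ and fix a set $O$ that attains it. Assigning each survivor to a nearest point of $O$ partitions $X\setminus D$ into at most $k$ *clusters*. Survivors at distance more than $2r$ lie in different clusters.

**Lemma 2.2.** *If $Y\subseteq X\setminus D$ and the points of $P$ lie in different clusters, then $S=\mathrm{Extend}(P,Y)$ satisfies $c(S,Y)\le2r$.*

*Proof.* Suppose that $d(y,S)>2r$ for some $y\in Y$. Since $y$ was a candidate at every step, each added point was at distance more than $2r$ from all points before it. So the $k+1$ points of $S\cup\{y\}$ lie in different clusters, which is impossible. □

## 3 Algorithm

The first phase stores $z+1$ disjoint GMM solutions, called *layers*, so at least one layer escapes deletion. That layer need not serve the points removed with earlier layers, and it has already used $k$ centers. The second phase therefore keeps only a prefix of the layer and spends the remaining centers on the coreset. The prefix serves the points outside $C$, and the completed solution serves the points inside $C$. The final cost is at most the maximum of these two errors, rather than their sum.

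If $n\le k(z+1)$, we keep $C=X$ and answer with $\mathrm{Extend}(\{x\},X\setminus D)$ for any survivor $x$. By Lemma 2.2, this meets all the guarantees below. From now on, $n>k(z+1)$.

**Phase 1 (PeelCoreset).** Algorithm 1 runs GMM $z+1$ times and removes the selected points after each run.

> **Algorithm 1: PeelCoreset**
> **Input:** $X$, $k$, $z$. **Output:** a coreset $C$, stored as ordered layers.
> 1. $V\leftarrow X$.
> 2. For $j=1,\dots,z+1$: set $L_j\leftarrow\mathrm{GMM}_d(V,k)$ and $V\leftarrow V\setminus L_j$.
> 3. Return $C=L_1\cup\dots\cup L_{z+1}$.

**Phase 2 (PrefixSolution).** Algorithm 2 finds a suitable prefix by binary search, without knowing $r$. It evaluates distances only within $C\setminus D$.

> **Algorithm 2: PrefixSolution**
> **Input:** the layers of $C$ and a deletion set $D$. **Output:** $k$ centers in $C\setminus D$.
> 1. Set $Y\leftarrow C\setminus D$. Choose a layer $(p_1,\dots,p_k)$ disjoint from $D$, with prefixes $P_i$ and radii $\delta_i$.
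> 2. Define $S_i=\mathrm{Extend}(P_i,Y)$ and $\rho_i=c(S_i,Y)$, computed only when needed.
> 3. Set $lo\leftarrow1$ and $hi\leftarrow k+1$.
> 4. While $hi-lo>1$: let $i=\lfloor(lo+hi)/2\rfloor$. If $\rho_i\le\delta_i$, set $lo\leftarrow i$; otherwise set $hi\leftarrow i$.
> 5. Return $S_{lo}$.

**Theoretical Analysis.** We first show that a good prefix exists, and then that the search finds one.

**Theorem 3.1.** *In every metric space, Algorithm 1 computes a strongly $(2,z)$-robust coreset of size $k(z+1)$ in $O(nkz)$ time.*

*Proof.* There are $z+1$ layers, each with $k$ points and built in $O(nk)$ time. Fix $D$ with $|D|\le z$. The layers are disjoint, so one of them avoids $D$. Use the notation of Algorithm 2 for any such layer.

If $\delta_i>2r$, then by (1) the points of $P_i$ are survivors at pairwise distance more than $2r$. Lemma 2.2 then gives $\rho_i\le2r$. Hence

$$\min\{\delta_i,\rho_i\}\le2r\qquad\text{for all }1\le i\le k. \tag{2}$$

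Call an index $i$ *valid* if $\rho_i\le2r$ and, in addition, either $i=k$ or $\delta_{i+1}\le2r$. We claim that $c(S_i,X\setminus D)\le2r$ for every valid $i$.

A survivor in $C$ belongs to $Y$, so it is within $\rho_i\le2r$ of $S_i$. A survivor $x\notin C$ was a candidate at every step in the construction of our layer. There are two cases.

- If $i<k$, then (1) gives $d(x,S_i)\le d(x,P_i)\le\delta_{i+1}\le2r$.
- If $i=k$, suppose that $d(x,P_k)>2r$. Then $\delta_a\ge d(x,P_{a-1})>2r$ for every $2\le a\le k$. So $P_k\cup\{x\}$ consists of $k+1$ survivors at pairwise distance more than $2r$, which is impossible.

This proves the claim. Finally, let $i\le k$ be the largest index with $\delta_i>2r$. It exists because $\delta_1=\infty$, and it is valid by (2). □

**Theorem 3.2.** *For every $D$ with $|D|\le z$, Algorithm 2 returns $k$ centers of cost at most $2\cdot\mathtt{OPT}_D$ on $X\setminus D$ in $O(k^2z\log(2k))$ time.*

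*Proof.* The search maintains two invariants. First, $\rho_{lo}\le\delta_{lo}$. Second, either $hi=k+1$ or $\rho_{hi}>\delta_{hi}$. Both hold initially and are preserved by Line 4, so no monotonicity of $\rho_i$ is needed.

At termination, $hi=lo+1$. The first invariant and (2) give $\rho_{lo}\le2r$. If $lo<k$, the second invariant and (2) give $\delta_{lo+1}\le2r$. Thus $lo$ is valid, and the claim in the preceding proof applies. There are $O(\log(2k))$ calls to Extend, each taking $O(k|C|)=O(k^2z)$ time. □

## 4 Lower Bounds

**Coreset Size.** The size in Theorem 3.1 is exactly optimal, whatever factor is allowed. Hiding the coreset from the adversary, as in the gray-box setting of [11], does not change its order for $k\ge2$.

**Theorem 4.1.** *For every $\alpha\ge1$ and $n\ge k(z+1)$, there is a set of $n$ points on the line for which every $(\alpha,z)$-robust coreset has at least $k(z+1)$ points. Moreover, suppose that a random set $C$ meets the requirement of Definition 2.1 with probability at least $1-\eta$ for each fixed $D$. Then $\mathbb E|C|\ge(1-\eta)(k-1)(z+1)$ on this instance.*

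*Proof.* Take groups $G_1,\dots,G_k$ of diameter at most 1, at mutual distance more than $\alpha$. Give each of $G_2,\dots,G_k$ exactly $z+1$ points, and put all other points in $G_1$. Then $\mathtt{OPT}\le1$.

If $|C\cap G_i|\le z$, delete $z$ points of $G_i$, including all of $C\cap G_i$. Some point of $G_i$ survives, and its distance to $C\setminus D$ exceeds $\alpha$. So a robust coreset has at least $z+1$ points in each group.

For the second statement, let $x\in G_i$ with $i\ge2$, and take $D=G_i\setminus\{x\}$. Success requires $x\in C$, so $\Pr[x\in C]\ge1-\eta$. Summing over these points $x$ gives the bound. □

**Approximation Factor.** The factor 2 is optimal even with unlimited computation. This remains true for coresets of size $o(n)$, with $k$ and $z$ fixed, if the benchmark is also forbidden to use deleted centers.

**Theorem 4.2.** *Let $\alpha<2$.*

1. *For every $n>k+z$, some $n$-point metric has no $(\alpha,z)$-robust coreset.*
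2. *Suppose that $\mathtt{OPT}$ in Definition 2.1 is replaced by the optimal cost on $X\setminus D$ of $k$ centers chosen from $X\setminus D$. For every $m\ge2$, there is a metric on $2m+k+z-2$ points for which every robust coreset has at least $m$ points.*

*Proof.* Both examples use only the nonzero distances 1 and 2, so they are metrics.

(1) Take a star whose hub is at distance 1 from $n-1$ leaves, with the leaves at mutual distance 2. Then $\mathtt{OPT}=1$. Delete the hub and $z-1$ leaves. More than $k$ leaves survive, so any $k$ surviving centers have cost 2.

(2) Take points $u_1,\dots,u_m$, points $v_1,\dots,v_m$, and $k+z-2$ extra points. For $i\ne j$, set $d(v_i,v_j)=d(v_i,u_j)=1$. Set all other nonzero distances to 2. Delete $u_i$ and $z-1$ extra points.

The point $v_i$ and the $k-1$ surviving extra points form a solution of cost 1. Any solution of cost below 2 contains these extra points and one further center. That center cannot be $u_j$ or $v_j$ with $j\neq i$, because both survive and $d(u_j,v_j)=2$. So it is $v_i$, and the coreset must contain all of $v_1,\dots,v_m$. □

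**Distance Evaluations.** The next theorem shows that the $O(nk)$ time of [11] cannot in general be retained by a deterministic algorithm with a better factor.

**Theorem 4.3.** *Let $k\ge4$ and $n\ge4k(z+1)$. Suppose that a deterministic algorithm outputs an $(\alpha,z)$-robust coreset with at most $n/4$ points on every $n$-point metric. It makes at least $nz/64$ distance evaluations in the worst case if either*

1. *$\alpha<3$ and $n\ge9z^2$; or*
2. *$\alpha<4$ and $k\ge2+\log_2n$.*

*Proof.* In case 1, put $m=\lfloor n/2\rfloor$ and $\tau=z$. In case 2, put $m=\lceil z/2\rceil$ and $\tau=\lfloor m/2\rfloor$. In both cases,

$$m\le n/2,\qquad \tau+1\ge z/4,\qquad n(\tau/m)^{k-2}\le1. \tag{3}$$

The last inequality follows from $\tau/m\le3z/n\le1$ and $k\ge4$ in case 1, and from $\tau/m\le1/2$ in case 2. In case 2 we also have $m+\tau\le z$.

*The adversary.* Partition $X$ into sets $A$ and $U$ with $|A|=m$, and fix $h\in U$. We may assume that the algorithm queries only pairs of distinct points and never repeats a pair. Answer as follows.

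- A pair inside $A$ or inside $U$ receives the answer 2.
- A pair $a\in A$, $u\in U$ receives the answer 3 if $u\ne h$ and $u$ has appeared in fewer than $\tau$ earlier queries. Otherwise it receives the answer 1.

Any assignment with distance 2 within each side and distances in $\{1,3\}$ across the sides is a metric. The answers are therefore always consistent with a metric, and the algorithm outputs a set $C$ with $|C|\le n/4$.

Suppose that it made fewer than $nz/64$ queries. The set $U\setminus(C\cup\{h\})$ has at least $n/4-1\ge n/8$ points. If each of them appeared in at least $\tau+1$ queries, there would be at least $(\tau+1)n/16\ge nz/64$ queries. So some $x\in U\setminus(C\cup\{h\})$ appears in at most $\tau$ queries. Every query between $x$ and $A$ was answered 3.

*Completing the metric.* Keep all answers. For unqueried pairs containing $x$, set $d(x,a)=3$ for $a\in A$ and $d(x,u)=4$ for $u\in U$. Give every other unqueried pair distance 2 if it lies within a side, and 1 otherwise.

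Triangles avoiding $x$ satisfy the triangle inequality, as noted above. A triangle containing $x$ has one of the following forms.

- With two points of $A$, its side lengths are $(3,3,2)$.
- With two points of $U$, they are $(\sigma,\sigma',2)$ with $\sigma,\sigma'\in\{2,4\}$.
- With one point of each, they are $(3,\sigma,\sigma')$ with $\sigma\in\{2,4\}$ and $\sigma'\in\{1,3\}$.

All of these satisfy the triangle inequality. So $d$ is a metric, and the algorithm outputs $C$ on it.

*The optimum is 1.* Every $u\in U\setminus\{x\}$ is at distance 1 from all but at most $\tau$ points of $A$. Draw $k-2$ independent uniform points of $A$. By (3), the expected number of points of $U\setminus\{x\}$ at distance 3 from all of them is less than 1. Hence some $k-2$ centers cover $U\setminus\{x\}$ with radius 1. The center $h$ covers $A$, and $x$ covers itself. Thus $\mathtt{OPT}=1$.

*The deletion.* Delete the at most $\tau$ points queried with $x$. In case 2, also delete $A$. Pad this set to size $z$ without deleting $x$. Since $x\notin C$, we have $d(x,C\setminus D)\ge3$ in case 1 and $d(x,C\setminus D)\ge4$ in case 2. This contradicts robustness. □

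In particular, for fixed $k\ge4$ and $n\ge\max\{9z^2,4k(z+1)\}$, Algorithm 1 also has optimal deterministic running time, up to a constant factor.

## 5 Randomized Algorithm

We now obtain factor 2 with a number of distance evaluations that does not grow with $z$.

**Theorem 5.1.** *There is a randomized algorithm that makes $O(nk^2\log^2n)$ distance evaluations and, with probability at least $1-1/n$, outputs a strongly $(2,z)$-robust coreset of size at most $3(k+1)(z+1)$. Its running time is $O(nk^3z\log^2n)$. On success, for every $D$ with $|D|\le z$, centers of cost at most $2\cdot\mathtt{OPT}_D$ can be found in $O(k^3z^2)$ time from $C\setminus D$ and the stored layer orders and radii.*

The guarantee holds for all $D$ simultaneously, so the adversary may see both the coreset and the random choices. For $k=4$ and $z=\lfloor\sqrt n/3\rfloor$, the first phase makes $O(n\log^2n)$ evaluations, whereas Theorem 4.3 requires $\Omega(n^{3/2})$ of deterministic algorithms.

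Set

$$\ell=\lceil\log_2n\rceil,\qquad T=32k\ell,\qquad s=(4k+2)\ell,\qquad b=\lceil2(z+1)/T\rceil .$$

If $n\le3(k+1)(z+1)$, we keep $X$ and use Lemma 2.2. If $z+1<T$, Algorithms 1 and 2 already meet the stated bounds. So assume that neither holds. Then $2(z+1)\le bT\le3(z+1)$, and $X$ has enough points for $bT$ disjoint layers of $k+1$ points each.

**Phase 1 (LandmarkCoreset).** We maintain a set $F$ of *landmarks*. When a point enters $F$, we evaluate and store its distances to all of $X$. Layers are built under the estimate

$$d_F(x,y)=\min_{f\in F}\big(d(x,f)+d(f,y)\big)\ \ge\ d(x,y),$$

which needs no further evaluations.

An overestimate can make GMM spend two early picks on the same cluster. To detect this, we define the *shortcut set* of a layer $L=(p_1,\dots,p_{k+1})$ with radii $\delta_i$:

$$R(L)=\{v\in X:\ d(p_a,v)+d(v,p_i)<\delta_i\text{ for some }1\le a<i\le k+1\}.$$

By (1), $R(L)$ contains none of the landmarks used to build $L$. We will see that a layer is useful whenever its shortcut set contains no optimal center. The algorithm computes the shortcut sets of only $T$ randomly chosen layers, and uses them to select better landmarks.

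> **Algorithm 3: LandmarkCoreset**
> **Input:** $X$, $k$, $z$. **Output:** a coreset $C$, stored as ordered layers with their radii.
> 1. Set $V\leftarrow X$ and $w(v)\leftarrow1$ for all $v\in X$. Let $F$ consist of $16ks$ independent uniform samples from $X$.
> 2. For $t=1,\dots,T$:
>    - (a) Repeat $b$ times: store the layer $L=\mathrm{GMM}_{d_F}(V,k+1)$ and set $V\leftarrow V\setminus L$.
>    - (b) Choose one of these $b$ layers uniformly at random. Evaluate the distances from its points to $X$, and compute its shortcut set $R_t$.
>    - (c) If $w(R_t)>w(X)/(16k)$, abort.
>    - (d) If $R_t\ne\emptyset$, add to $F$ a total of $s$ independent samples from $R_t$, drawn with probabilities proportional to $w$. Then double $w(v)$ for every $v\in R_t$.
> 3. Return the union $C$ of all layers.

**Phase 2.** Let $Y=C\setminus D$. For every layer disjoint from $D$ and every $1\le i\le k$, compute $S=\mathrm{Extend}(P_i,Y)$ using true distances. Give $S$ the *score* $\max\{\delta_{i+1},c(S,Y)\}$, and return a set of smallest score.

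**Theoretical Analysis.** Let $w_t$ denote the weights at the start of round $t$, and let $W_t=w_t(X)$. The totals $W_t$ are nondecreasing, and $W_1=n$.

**Lemma 5.2.** *Algorithm 3 aborts with probability at most $n^{-2}$.*

*Proof.* Fix a tuple $(p_1,\dots,p_{k+1})$ and an index $i\ge 2$. As the threshold $\delta_i$ varies, the set

$$\{v:\ \min_{a<i}\,(d(p_a,v)+d(v,p_i))<\delta_i\}$$

takes at most $n+1$ values. So every possible shortcut set belongs to a family of at most $n^{k+1}(n+1)^k\le n^{4k}$ sets, and this family does not depend on the random choices. Fix a set $Z$ in the family.

For each landmark draw, let $q$ be the conditional probability, given the preceding history, that the draw lands in $Z$. Let $H$ be the sum of these probabilities over the draws made so far, and define

$$M=e^{H}\cdot\mathbf 1[\text{no draw so far has landed in }Z].$$

Since $e^q(1-q)\le1$, this is a nonnegative supermartingale starting at 1. The number of draws is bounded, so its final value has expectation at most 1.

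Suppose that the algorithm aborts in round $t$ with $R_t=Z$. Since $R_t\cap F=\emptyset$, no draw has landed in $Z$. Every earlier round $u$ satisfied $w_u(R_u)\le W_u/(16k)\le W_t/(16k)$. Therefore

$$\begin{aligned}
H&=16ks\,\frac{|Z|}{n}+\sum_{u<t,\ R_u\neq\emptyset}s\,\frac{w_u(Z\cap R_u)}{w_u(R_u)}\\
&\ge\frac{16ks}{W_t}\Big(|Z|+\sum_{u<t}w_u(Z\cap R_u)\Big)=\frac{16ks\,w_t(Z)}{W_t}>s .
\end{aligned}$$

The last equality holds because round $u$ increases the weight of $Z$ by exactly $w_u(Z\cap R_u)$. The final inequality is the abort condition.

By Markov's inequality, the algorithm aborts with shortcut set $Z$ with probability at most $e^{-s}$. A union bound gives $n^{4k}e^{-s}\le n^{-2}$. □

**Lemma 5.3.** *With probability at least $1-1/n$, Algorithm 3 does not abort, and for every nonempty $O\subseteq X$ with $|O|\le k$, at least $z+1$ layers $L$ satisfy $R(L)\cap O=\emptyset$.*

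*Proof.* Fix $O$. Let $\beta_t$ be the fraction of layers of round $t$ whose shortcut set meets $O$. Let $I_t$ indicate that $R_t$ meets $O$, and put $B=\sum_tI_t$. For rounds after an abort, set $\beta_t=I_t=0$.

Suppose that there is no abort. Some point of $O$ has its weight doubled at least $B/k$ times. Each round multiplies the total weight by at most $1+1/(16k)$. Hence $2^{B/k}\le n\,e^{T/(16k)}$, and

$$B\le k\log_2n+\frac{T}{16}\log_2e\le\frac{T}{32}+\frac{3T}{32}=\frac T8 . \tag{4}$$

Conditioned on the history up to the choice in Step 2(b), the variable $I_t$ equals 1 with probability $\beta_t$. So the conditional expectation of $2^{-I_t}$ is $1-\beta_t/2\le e^{-\beta_t/2}$. Applying this round by round gives

$$\mathbb E\Big[2^{-B}\exp\Big(\tfrac12\sum_t\beta_t\Big)\Big]\le1 .$$

If there is no abort and $\sum_t\beta_t>T/2$, then by (4) the random variable in this expectation is at least

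$$2^{-T/8}e^{T/4}\ge e^{T/8}\ge n^{4k}.$$

So this event has probability at most $n^{-4k}$.

There are at most $n^k$ choices of $O$. Together with Lemma 5.2, the total failure probability is at most $n^{-2}+n^{-3k}\le1/n$. Outside the failure event, every $O$ has $\sum_t\beta_t\le T/2$. Thus at least $bT/2\ge z+1$ layers have shortcut sets disjoint from $O$. □

*Proof of Theorem 5.1.* The coreset has $(k+1)bT\le3(k+1)(z+1)$ points. There are at most $(16k+T)s=O(k^2\log^2n)$ landmarks. The layers chosen in Step 2(b) contain $(k+1)T$ points in total. Each of these points and each landmark costs at most $n$ evaluations, which gives $O(nk^2\log^2n)$ in all.

Building the layers takes $O(nkz)$ computations of $d_F$, each in $O(|F|)$ time. This dominates the running time of the first phase. The second phase makes $O(kz)$ calls to Extend, each taking $O(k^2z)$ time.

For correctness, assume the event of Lemma 5.3 and fix $D$ with $|D|\le z$. Every score is an upper bound on the cost of its solution. Indeed, survivors in $C$ are within $c(S,Y)$ of $S$. Survivors outside $C$ were in $V$ when the layer was built, so by (1) they are within $\delta_{i+1}$ of $P_i\subseteq S$. It remains to exhibit a score of at most $2r$.

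Let $O$ be the optimal set that defines the clusters of $X\setminus D$. At least $z+1$ disjoint layers have shortcut sets avoiding $O$. One of them, say $L=(p_1,\dots,p_{k+1})$, also avoids $D$. Let $i$ be the largest index in $\{1,\dots,k+1\}$ with $\delta_i>2r$.

Suppose that $p_a$ and $p_{a'}$, with $a<a'\le i$, lie in the cluster of the same center $o\in O$. Then

$$d(p_a,o)+d(o,p_{a'})\le2r<\delta_i\le\delta_{a'},$$

so $o\in R(L)$, a contradiction. Hence $p_1,\dots,p_i$ lie in different clusters.

It follows that $i\le k$, and then $\delta_{i+1}\le2r$ by the choice of $i$. Lemma 2.2 gives $c(\mathrm{Extend}(P_i,Y),Y)\le2r$. This candidate has score at most $2r$, as required. □

## 6 Conclusion

The best approximation factor for deletion-robust $k$-center coresets is 2, and the best worst-case size is exactly $k(z+1)$ when $n\ge k(z+1)$. One deterministic algorithm attains both, even against the optimum after deletion. We also showed that, in suitable parameter ranges, randomization reduces the number of distance evaluations below what any deterministic construction needs.

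Two questions about efficiency remain. First, a factor of $k$ separates our deterministic bounds of $\Omega(nz)$ and $O(nkz)$. Second, we do not know whether a randomized algorithm can reach factor 2 with $nk\cdot\mathrm{polylog}(n)$ distance evaluations, or within that total running time.

## References

[1] Pankaj K. Agarwal, Sariel Har-Peled, and Hai Yu. 2008. Robust Shape Fitting via Peeling and Grating Coresets. *Discrete Comput. Geom.* 39, 38–58.

[3] MohammadHossein Bateni, Hossein Esfandiari, Hendrik Fichtenberger, Monika Henzinger, Rajesh Jayaram, Vahab Mirrokni, and Andreas Wiese. 2023. Optimal Fully Dynamic k-Center Clustering for Adaptive and Oblivious Adversaries. In *SODA '23*.

[4] Hervé Brönnimann and Michael T. Goodrich. 1995. Almost Optimal Set Covers in Finite VC-Dimension. *Discrete Comput. Geom.* 14, 463–479.

[5] Matteo Ceccarello, Andrea Pietracaprina, and Geppino Pucci. 2019. Solving k-center Clustering (with Outliers) in MapReduce and Streaming, almost as Accurately as Sequentially. *Proc. VLDB Endow.* 12, 7, 766–778.

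[6] Kenneth L. Clarkson. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM* 42, 2, 488–499.

[8] Teofilo F. Gonzalez. 1985. Clustering to Minimize the Maximum Intercluster Distance. *Theor. Comput. Sci.* 38, 293–306.

[9] Samir Khuller, Robert Pless, and Yoram J. Sussmann. 2000. Fault Tolerant K-center Problems. *Theor. Comput. Sci.* 242, 1–2, 237–245.

[10] Jon Kleinberg, Aleksandrs Slivkins, and Tom Wexler. 2009. Triangulation and Embedding Using Small Sets of Beacons. *J. ACM* 56, 6.

[11] Ruien Li, Yanhao Wang, and Michael Mathioudakis. 2024. Coresets for Deletion-Robust k-Center Clustering. In *CIKM '24*. https://doi.org/10.1145/3627673.3679890

[12] Sepideh Mahabadi and Stojan Trajanovski. 2023. Core-sets for Fair and Diverse Data Summarization. In *NeurIPS '23*.

[13] Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. 2017. Deletion-Robust Submodular Maximization: Data Summarization with "the Right to be Forgotten". In *ICML '17*, 2449–2458.

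[14] Milind Prabhu, Chris Schwiegelshohn, and Sudarshan Shyam. 2026. Fault Tolerant Coresets. arXiv:2611.17574.
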